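\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{mdl}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\newcommand{\ent}[1]{\|#1\|_{\infty}}
\newcommand{\svp}{\mathcal{P}_r}
\newcommand{\PT}{\mathcal{P}_{\mathcal T}}
\newcommand{\PTp}{\mathcal{P}_{\mathcal T^\perp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs for Matrix Completion:\\
Projected Gradient Descent and Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

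\begin{document}
\maketitle

\begin{abstract}
We give short proofs of both main theorems of Ding and Chen on the completion of a $\mu$-incoherent $d\times d$ matrix of rank $r$ and condition number $\kappa$. For Projected Gradient Descent (PGD), we reduce their leave-one-out analysis to one scalar recursion, with no alignment of eigenvectors. This gives entrywise linear convergence from $O(\kappa^2\mu^2r^2d\log d)$ observations. For Nuclear Norm Minimization (NNM), we construct no dual certificate. We compare the observations with random sign constraints and estimate a weighted $\ell_1$ norm. This gives exact recovery from $O(\mu rd\log d)$ observations, the optimal rate first proved in 2026 by heavier methods. The only probabilistic results we quote are three textbook tail bounds for independent sums.
\end{abstract}

\section{Introduction}

In matrix completion one sees a random subset of the entries of a low-rank matrix and asks for the rest. The hard step in the analysis is usually to control an object built by applying the same random sample many times. Ding and Chen~\cite{DC} did this by a leave-one-out argument, and obtained one theorem for each of the two methods below.

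Let $M^*\in\R^{d_1\times d_2}$ have rank $r$, and let $\Omega$ be the set of observed positions. For any set $S$ of positions, $\Pi_S$ keeps the entries in $S$ and sets the others to zero.

\paragraph{Projected gradient descent}
This method, also called Singular Value Projection~\cite{JMD}, alternates a least-squares gradient step with a best rank-$r$ approximation $\svp$ in Frobenius norm. With observation probability $p$ and step size $1/p$, it reads
\begin{equation}\label{eq:pgd}
M^0=0,\qquad M^{t+1}=\svp\big(M^t-p^{-1}\Pi_\Omega(M^t-M^*)\big).
\end{equation}

\paragraph{Nuclear norm minimization}
This method~\cite{CR} solves the convex program
\begin{equation}\label{eq:nnm}
\text{minimize }\nuc{X}\quad\text{subject to }\Pi_\Omega(X)=\Pi_\Omega(M^*).
\end{equation}

\subsection{Our contributions}

We reprove both theorems of~\cite{DC}, each under a weaker hypothesis. No lemma from the matrix completion literature is assumed.

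\subsubsection{Projected gradient descent}
The induction in~\cite{DC} carries four hypotheses, three of which concern eigenvector matrices and the rotations that align them. We keep its auxiliary sequences but compare the matrices themselves. A perturbation inequality that follows from the definition of $\svp$ then yields a recursion for a single number. One computation covers the first step, the induction step and the passage to infinitely many steps.

\subsubsection{Nuclear norm minimization}
If NNM fails, some descent direction of the nuclear norm vanishes on $\Omega$. We use the elementary fact that it is no easier to vanish on a random half of a set than to obey random signs on the whole set. Random signs are then ruled out by pairing the direction with one Rademacher matrix. The dependence that remains is confined to a linear system with nonnegative coefficients.

\subsection{Discussion}
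The sampling rate we obtain for NNM is not new. It is due to Hariri~\cite{Har} and, for square matrices, also to Yan et al.~\cite{Yan}. Our contribution there is the proof. It uses no golfing, no trace expansion, no noncommutative Rosenthal inequality, and not even the usual near-isometry of sampling on the tangent space. For PGD the strategy remains that of~\cite{DC}, and our contribution is a much shorter execution. We have not optimized numerical constants.

\paragraph{Paper Organization}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:ideas} explains the ideas. Sections~\ref{sec:pgd} and~\ref{sec:nnm} contain the two proofs and can be read independently. Their lemmas are proved in Appendices~\ref{app:pgd} and~\ref{app:nnm}. Appendix~\ref{app:aux} states the three tail bounds.

\section{Related work and comparison}\label{sec:related}

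PGD was proposed in~\cite{JMD} and analyzed with fresh samples in each iteration in~\cite{JN}. Ding and Chen~\cite{DC} treated the unmodified iteration for $p\gtrsim\kappa^6\mu^4r^6\log d/d$. Wang and Wei~\cite{WW} lowered this to $\kappa^4\mu^3r^3\log d/d$ through a leave-one-out analysis of the more general robust problem. Related arguments appear in~\cite{ZB,AFWZ,MWCC}. Better rates are known for other nonconvex algorithms~\cite{CLY,Har2}.

Exact recovery by NNM goes back to~\cite{CR,CT}. The golfing scheme~\cite{Gross,Recht} led to Chen's bound of $\mu rd\log^2d$ observations~\cite{Chen}. We know of three proofs that reach or pass the bound of~\cite{DC}. Each builds an approximate dual certificate and also proves that sampling is well conditioned on the tangent space.
\begin{enumerate}
\item Ding and Chen~\cite{DC} run $O(\log\mu r)$ rounds of golfing, followed by a leave-one-out induction with five hypotheses.
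\item Hariri~\cite{Har} bounds a truncated Neumann series by trace moments. This involves a cumulant expansion, an operator bound for cycles of frame vectors, and a graph count.
\item Yan et al.~\cite{Yan} use a sum of matrix-valued $U$-statistics. They represent each degree by independent batches and iterate a noncommutative Rosenthal inequality in a norm adapted to the degree.
\end{enumerate}

Several of our ingredients are borrowed, although we prove them in the form we need. For PGD, the auxiliary sequences and the split into a Lipschitz term and a discrepancy term come from~\cite{DC}. Reading row $m$ from the $m$-th auxiliary sequence is done in~\cite{MWCC}. The mixed norm $N$ and the first bound of Lemma~\ref{lem:conc} follow~\cite{Chen}, and the Hadamard product inequality~\eqref{eq:tensor} is known from~\cite{BJ,CL}.

For NNM, the second (``ghost'') sample is the device of Vapnik and Chervonenkis~\cite{VC}. Lemma~\ref{lem:sign} is a form of the reverse Sauer inequality; see~\cite{BR}. Controlling a sampled $\ell_1$ norm through the entries of a projected sign vector is the idea behind the subspace embeddings of Talagrand~\cite{Tal} and Cohen and Peng~\cite{CP}. The moment recursion in Lemma~\ref{lem:lines} is in the spirit of upper tail bounds for subgraph counts~\cite{JOR}. We have not seen the weights~\eqref{eq:weights}, or this combination of ideas, used for matrix completion.

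\section{Problem setup and main theorems}\label{sec:main}

\paragraph{Notations}
We write $\op{Z}$, $\fro{Z}$ and $\nuc{Z}$ for the operator, Frobenius and nuclear norms. On vectors, $\op{\cdot}$ is the Euclidean norm. The $i$-th row of $Z$ is $Z_{i\cdot}$, and we put $\row{Z}=\max_i\op{Z_{i\cdot}}$ and $\ent{Z}=\max_{i,j}|Z_{ij}|$. The $i$-th largest singular value is $\sigma_i(Z)$, the pseudoinverse is $Z^\dagger$, and $\circ$ is the entrywise product. The standard basis vectors are $e_i$, and $[d]=\{1,\dots,d\}$.

\subsection{Matrix completion setup}

The matrix $M^*$ is fixed and has rank $r\ge1$. Its compact singular value decomposition is $U\Sigma V^T$, and $\kappa=\sigma_1(M^*)/\sigma_r(M^*)$.

\begin{dfn}[Incoherence]
We call $M^*$ $\mu$-incoherent if $\row{U}^2\le\mu r/d_1$ and $\row{V}^2\le\mu r/d_2$.
\end{dfn}

We assume this throughout; it forces $\mu\ge1$. Put
\[
\nu=\frac{\mu r}{\min\{d_1,d_2\}},
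\]
so that every row of $U$ and of $V$ has squared norm at most $\nu$.

\subsection{Analysis of projected gradient descent}

\begin{mdl}
In $\mathrm{SMC}(M^*,p)$, the matrix $M^*$ is symmetric of order $d\ge2$. The set $\Omega$ is symmetric and contains the positions $(i,j)$ with $i\ge j$ independently with probability $p\in(0,1]$.
\end{mdl}

\begin{thm}\label{thm:pgd}
There is a universal constant $C_1$ with the following property. Under $\mathrm{SMC}(M^*,p)$, suppose that
\[
\theta:=C_1\kappa\mu r\sqrt{\frac{\log d}{pd}}\le\frac12 .
\]
Then, with probability at least $1-d^{-10}$, the iterates~\eqref{eq:pgd} satisfy
\[
\ent{M^t-M^*}\le\theta^t\,\frac{\sqrt{\mu r}}{d}\,\sigma_r(M^*)\qquad\text{for all }t\ge1 .
\]
\end{thm}

\subsubsection{Discussion and comparison}
Theorem~1 of~\cite{DC} assumes that $M^*$ is positive semidefinite and that $p\ge C_0\kappa^6\mu^4r^6\log d/d$. It bounds the error by $2^{-t}\sigma_1(M^*)$ for all $t\ge1$, and by $2^{-t}\sigma_1(M^*)/d$ for $1\le t\le\log d$. Both assertions follow from Theorem~\ref{thm:pgd}. Indeed, $p\ge4C_1^2\kappa^2\mu^3r^3\log d/d$ already gives $\theta\sqrt{\mu r}\le1/2$, and hence the bound $2^{-t}\sigma_r(M^*)/d$ for every $t\ge1$.

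\subsection{Analysis of nuclear norm minimization}

\begin{mdl}
In $\mathrm{MC}(M^*,p)$, the matrix $M^*$ has size $d_1\times d_2$, and $\Omega$ contains each position independently with probability $p\in(0,1]$.
\end{mdl}

\begin{thm}\label{thm:nnm}
Let $n=d_1+d_2$. Under $\mathrm{MC}(M^*,p)$, the matrix $M^*$ is the unique minimizer of~\eqref{eq:nnm} with probability at least
\[
1-8n^3\exp(-2^{-14}p/\nu).
\]
In particular, this probability is at least $1-n^{-10}$ when $p\ge2^{18}\mu r\log n/\min\{d_1,d_2\}$.
\end{thm}

\subsubsection{Discussion and comparison}
Theorem~2 of~\cite{DC} gives unique recovery with high probability when
\[
p\ge C_0\,\mu r\log(\mu r)\,\frac{\log\max\{d_1,d_2\}}{\min\{d_1,d_2\}} .
\]
Here $\log(\mu r)$ is read as $\max\{1,\log(\mu r)\}$, as in Section~6.1 of that paper. Since $\log n\le2\log\max\{d_1,d_2\}$ for any matrix with more than one entry, Theorem~\ref{thm:nnm} contains this statement. Table~\ref{tab} compares the proofs.

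\begin{table}[ht]
\centering
\begin{tabular}{r|l|l}
\hline
Work & Order of $pd^2$ & Method\\
\hline\hline
\cite{Chen} & $\mu rd\log^2d$ & certificate by golfing\\
\cite{DC} & $\mu r\log(\mu r)\,d\log d$ & certificate by golfing and leave-one-out\\
\cite{Har} & $\mu rd\log d$ & Neumann certificate and trace moments\\
\cite{Yan} & $\mu rd\log d$ & $U$-statistic certificate and matrix moments\\
This paper & $\mu rd\log d$ & random signs and a weighted $\ell_1$ norm\\
\hline
Lower bound \cite{CT} & $\mu rd\log d$ & \\
\hline
\end{tabular}
\caption{Exact recovery by NNM when $d_1=d_2=d$.}\label{tab}
\end{table}

\section{Main ideas of the analysis}\label{sec:ideas}

This section is motivation only; the proofs do not depend on it.

\subsection{Comparing matrices in PGD}
The $m$-th auxiliary sequence runs PGD with the sampling noise removed from row and column $m$. The error in its $m$-th row is then controlled by its operator norm error. It remains to show that this sequence stays close to the true one. Lemma~\ref{lem:pert} bounds their distance by the difference of the two noise matrices, applied to the range projector of the \emph{auxiliary} iterate. That projector is independent of row $m$ of the sample, so Bernstein's inequality applies. Projectors need no choice of basis, so no rotations appear.

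\subsection{Random signs in NNM}
Suppose that a matrix $\Delta$ obeys random signs $\xi_a$ on a random set $S$ of density $2p$. Given positive weights $w_a$, let $G$ have entries $\xi_aw_a$ on $S$ and zero elsewhere. Then $\sum_{a\in S}w_a|\Delta_a|=\ip{G}{\Delta}$. A ghost sample lets us assume that the left side is at least $\frac p2\sum_aw_a|\Delta_a|$. For a descent direction the right side is smaller than this, provided that three things hold:
\begin{enumerate}
\item $w$ dominates $|UV^T|$ entrywise;
\item the tangent part of $G$ is entrywise small compared with $pw$;
\item $\op{G}$ is small compared with $p$.
\end{enumerate}
At the level of variances, the first two requirements are linear inequalities in the numbers $w_a^2$. We define the weights by solving them. The third requires a bound on the row and column sums of $w_a^2$ over $S$, which is a scalar problem.

\section{Proof of Theorem~\ref{thm:pgd}}\label{sec:pgd}

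\paragraph{Proof outline}
Section~\ref{sec:pgdprelim} fixes an event of high probability, and the rest is deterministic. Part~1 proves a one-step recursion. Part~2 iterates it.

\subsection{Preliminaries}\label{sec:pgdprelim}

Rescale so that $\sigma_r(M^*)=1$, and let $P^*=UU^T$. Take $C=3000$ and $C_1=128C^2$, and put
\[
h=\sqrt{\mu r}=\sqrt{\nu d},\qquad \eps=8\sqrt{\nu\log d/p},\qquad \beta=2C\kappa\eps .
\]
Then $\theta=8Ch\beta$, so the hypothesis gives
\begin{equation}\label{eq:small}
\eps\le\kappa\eps\le\beta\le h\beta\le\frac1{16C}.
\end{equation}
Define the symmetric matrix $W$ by $W_{ij}=1-p^{-1}\ind{(i,j)\in\Omega}$, and let $\Lambda_m=\diag(W_{m\cdot})$. We use two measures of size:
\[
N(Z)=\max\Big\{\frac{\row{Z}}{\sqrt\nu},\frac{\ent{Z}}{\nu}\Big\},\qquad
\rho(X)=\max\Big\{\op{X-M^*},\frac{\row{X-M^*}}{\sqrt\nu}\Big\}.
\]

\begin{lem}\label{lem:conc}
Fix $Z,B\in\R^{d\times d}$ with $Z$ symmetric, and fix $m\in[d]$. Each of the following holds with probability at least $1-2d^{-23}$:
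\begin{gather*}
\op{W\circ Z}\le\eps N(Z),\qquad \op{e_m^T(W\circ Z)B}\le\eps N(Z)\row{B},\\
\op{P^*\Lambda_mP^*}\le\eps,\qquad |\tr\Lambda_m|\le\eps d .
\end{gather*}
\end{lem}

\paragraph{Auxiliary sequences}
Let $W^{(0)}=W$. For $m\in[d]$, let $W^{(m)}$ be $W$ with row and column $m$ set to zero. Define
\begin{equation}\label{eq:loo}
M^{0,m}=0,\qquad Z^{t,m}=M^{t,m}-M^*,\qquad M^{t+1,m}=\svp\big(M^*+W^{(m)}\circ Z^{t,m}\big),
\end{equation}
so that $M^{t,0}=M^t$. For $m\ge1$, ties in $\svp$ are broken by a fixed rule that returns a symmetric matrix. Let $P^{t,m}$ be the orthogonal projector onto the range of $M^{t,m}$.

We have $N(M^*)\le\kappa$, and the all-ones matrix has $N=h/\nu$. For $m\ge1$, the $m$-th sequence is independent of $W_{m\cdot}$. The second bound of Lemma~\ref{lem:conc} involves only that row of $W$, so it can be applied conditionally on this sequence. A union bound over $2+2d+d^2$ events shows that, with probability at least $1-d^{-10}$,
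\begin{gather}
\op{W\circ M^*}\le\kappa\eps,\qquad \nu\op{W}\le\eps h,\qquad \op{P^*\Lambda_mP^*}\le\eps,\qquad|\tr\Lambda_m|\le\eps d,\label{eq:event}\\
\op{e_m^T(W\circ Z^{t,m})P^{t+1,m}}\le\eps N(Z^{t,m})\row{P^{t+1,m}}\label{eq:disc}
\end{gather}
for all $m\in[d]$ and $0\le t<d$. We work on this event. (Enlarging the factor $8$ in $\eps$, and $C_1$ with it, replaces $10$ by any fixed exponent.)

\paragraph{Two deterministic lemmas}
Call $X$ \emph{near} if it is symmetric, has rank $r$ and satisfies $\op{X-M^*}\le1/2$. Write $P_X$ for the orthogonal projector onto its range.

\begin{lem}\label{lem:pert}
Let $A,X,X'$ be symmetric, where $X=\svp(A)$ and $X'$ have rank $r$. If $\op{A-X'}\le\sigma_r(X)/4$, then
\[
\fro{X-X'}\le8\fro{(A-X')P_{X'}} .
\]
\end{lem}

\begin{lem}\label{lem:local}
Assume~\eqref{eq:event}. Let $X,X',Y$ be near, with $\rho(X),\rho(X')\le1/h$. Then
\begin{enumerate}
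\item[(a)] $\row{P_Y}\le\sqrt\nu\,(1+4\rho(Y))$;
\item[(b)] $N(X-M^*)\le11\rho(X)$ and $\op{W\circ(X-M^*)}\le11\eps h\rho(X)$;
\item[(c)] $\fro{(W\circ(X-X'))P_Y}\le80h\big(\eps+\rho(X')+\rho(Y)\big)\fro{X-X'}$.
\end{enumerate}
\end{lem}

\subsection{Part 1: The one-step recursion}

The only quantity we track is
\[
\rho_t=\max_{0\le m\le d}\ \max\Big\{\rho(M^{t,m}),\ \frac{\fro{M^{t,m}-M^t}}{\sqrt\nu}\Big\}.
\]
Fix a time $t$ at which~\eqref{eq:disc} holds. Assume either that $t=0$, or that $t\ge1$, all $M^{t,m}$ are near and $\rho_t\le\beta$. Put $s=\kappa\eps$ in the first case and $s=11\eps h\rho_t$ in the second. By~\eqref{eq:event} or Lemma~\ref{lem:local}(b), respectively, and by~\eqref{eq:small},
\begin{equation}\label{eq:s}
\max\big\{\op{W\circ Z^{t,m}},\ \eps N(Z^{t,m})\big\}\le s\le\tfrac1{13}\qquad(0\le m\le d).
\end{equation}

\subsubsection{Operator norm bound}
Let $E^m=W^{(m)}\circ Z^{t,m}$. Zeroing a row and a column cannot increase the operator norm, so $\op{E^m}\le s$. By Weyl's inequality, the symmetric matrix $M^*+E^m$ has $r$ singular values at least $1-s$, and the others are at most $s$. Its best rank-$r$ approximation is therefore unique and symmetric, and
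\begin{equation}\label{eq:weyl}
M^{t+1,m}=(M^*+E^m)P^{t+1,m},\qquad\sigma_r(M^{t+1,m})\ge1-s,\qquad\op{Z^{t+1,m}}\le2s .
\end{equation}
In particular, every $M^{t+1,m}$ is near.

\subsubsection{Row norm bound}
Fix $m\in[d]$ and abbreviate $P=P^{t+1,m}$. Row $m$ of $E^m$ vanishes, so~\eqref{eq:weyl} gives
\[
e_m^TZ^{t+1,m}=-e_m^TM^*(I-P)=e_m^TP^*Z^{t+1,m}(I-P).
\]
This row has norm at most $2s\sqrt\nu$. Let $\pi=\max_m\fro{M^{t+1,m}-M^{t+1}}/\sqrt\nu$. Any two of the $d+1$ new iterates differ by at most $2\pi\sqrt\nu$ in each row. As $m$ was arbitrary, we obtain
\begin{equation}\label{eq:rho}
\rho_{t+1}\le2s+2\pi .
\end{equation}

\subsubsection{Proximity bound}
Apply Lemma~\ref{lem:pert} with $A=M^*+E^0$ and $X'=M^{t+1,m}$. Its hypothesis holds because $\op{A-X'}\le3s\le(1-s)/4$. By~\eqref{eq:weyl} we have $(A-X')P=(E^0-E^m)P$, so
\begin{equation}\label{eq:split}
\tfrac18\fro{M^{t+1}-M^{t+1,m}}\le
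\fro{\big(W\circ(M^t-M^{t,m})\big)P}+\fro{\big((W-W^{(m)})\circ Z^{t,m}\big)P}.
\end{equation}
The first term vanishes if $t=0$. Otherwise Lemma~\ref{lem:local}(c) bounds it by $80h(\eps+\rho_t+\rho_{t+1})\sqrt\nu\,\rho_t$.

For the second term, let $v=(W\circ Z^{t,m})e_m$, and let $\tilde v$ be $v$ with coordinate $m$ set to zero. Then $(W-W^{(m)})\circ Z^{t,m}=e_mv^T+\tilde ve_m^T$. By~\eqref{eq:disc}, \eqref{eq:s} and Lemma~\ref{lem:local}(a), the second term is at most
\[
\op{v^TP}+\op{v}\,\op{e_m^TP}\le2s\row{P}\le2s\sqrt\nu\,(1+4\rho_{t+1}).
\]

\subsubsection{Closing the recursion}
Substituting these bounds into~\eqref{eq:split} and~\eqref{eq:rho} gives
\[
\rho_{t+1}\le128s(1+\rho_{t+1})+1280h\rho_t(\eps+\rho_t+\rho_{t+1})\,\ind{t\ge1}.
\]
For $t=0$ the right side is at most $\frac\beta2(1+\rho_1)$. For $t\ge1$ it is at most $Ch\rho_t(2\beta+\rho_{t+1})$. In both cases the coefficient of $\rho_{t+1}$ is at most $1/2$, by~\eqref{eq:small}. Hence
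\begin{equation}\label{eq:rec}
\rho_1\le\beta,\qquad\qquad\rho_{t+1}\le4Ch\beta\rho_t=\tfrac\theta2\,\rho_t\quad(t\ge1).
\end{equation}

\subsection{Part 2: Bounds for all iterations}

By induction, for $1\le t\le d$ all $M^{t,m}$ are near and $\rho_t\le\beta(\theta/2)^{t-1}$.

At time $d$, redefine $M^{d,m}=M^*$ for every $m\ge1$, and continue with~\eqref{eq:loo}. The true iterates are unchanged. The auxiliary sequences now stay at $M^*$, so~\eqref{eq:disc} holds for every $t\ge d$, both sides being zero. Since $\fro{Z}\le\sqrt d\row{Z}$ and $\sqrt d\le2^{d-1}$, the new value of $\rho_d$ is at most $\sqrt d\,\rho(M^d)\le\beta\theta^{d-1}$. Thus Part~1, and with it~\eqref{eq:rec}, applies at all later times as well.

We conclude that $M^t$ is near and $\rho(M^t)\le\beta\theta^{t-1}$ for all $t\ge1$. Lemma~\ref{lem:local}(b) now gives
\[
\ent{M^t-M^*}\le11\nu\beta\theta^{t-1}=\frac{11}{8C}\cdot\frac hd\,\theta^t\le\frac hd\,\theta^t ,
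\]
which proves Theorem~\ref{thm:pgd}.\qed

\section{Proof of Theorem~\ref{thm:nnm}}\label{sec:nnm}

We show that, for $\nu\le p\le1/4$, recovery fails with probability at most $8n^3e^{-p/(3072\nu)}$. This suffices. The theorem is vacuous if $p<4\nu$. Otherwise we may replace $p$ by $p/4$, because additional observations cannot destroy unique recovery.

\subsection{Preliminaries}

The letters $a,b$ denote positions in $[d_1]\times[d_2]$, and $E_a$ is the matrix unit at $a$. A \emph{line} is a row or a column of positions, so there are $n$ lines. For an array $y$ and a set $L$ of positions, write $y(L)=\sum_{a\in L}y_a$. Define the complementary orthogonal projections
\[
\PTp Z=(I-UU^T)Z(I-VV^T),\qquad\PT Z=Z-\PTp Z .
\]

\paragraph{Descent directions}
Given $\Delta$, let $U'\Sigma'V'^T$ be a compact singular value decomposition of $\PTp\Delta$. The matrix $UV^T+U'V'^T$ has operator norm one. Pairing it with $M^*+\Delta$ gives
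\[
\nuc{M^*+\Delta}\ge\nuc{M^*}+\ip{UV^T}{\Delta}+\nuc{\PTp\Delta}.
\]
Failure of recovery therefore implies the event $\mathcal F$ that some member of
\[
\mathcal C=\Big\{\Delta\ne0:\ \nuc{\PTp\Delta}\le\sum_a|(UV^T)_a|\,|\Delta_a|\Big\}
\]
vanishes on $\Omega$. The following lemma will let us trade zeros for signs.

\begin{lem}\label{lem:sign}
Fix a set $S$ of positions and any set $\mathcal D$ of matrices. Let $\Omega$ be a uniformly random subset of $S$, and let $(\xi_a)_{a\in S}$ be independent uniform signs. Then
\[
\Prob\big(\exists\Delta\in\mathcal D:\ \Delta_a=0\ \ \forall a\in\Omega\big)\le
\Prob\big(\exists\Delta\in\mathcal D:\ \xi_a\Delta_a\ge0\ \ \forall a\in S\big).
\]
\end{lem}

\paragraph{Constructing the weights}
Put
\[
K_{ab}=\ip{\PT E_a}{E_b}^2,\qquad z_a=(UV^T)_a^2+\nu/n,\qquad\tau=48p\nu .
\]
The symmetric kernel $K$ acts on arrays by $(Ky)_a=\sum_bK_{ab}y_b$. Incoherence and the inequality $\nu\ge1/n$ give $n^{-2}\le z_a\le2\nu^2$, and $z(L)\le2\nu$ for every line $L$.

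Call a set $S$ of positions \emph{regular} if $\sum_{b\in S}K_{ab}\le\tau/2$ for every $a$. For regular $S$, define
\begin{equation}\label{eq:weights}
x^S=\sum_{k\ge0}(\tau^{-1}K\Pi_S)^kz,\qquad\text{so that}\qquad x^S=z+\tau^{-1}K\Pi_Sx^S .
\end{equation}
The entries of the $k$-th term lie in $[0,2^{1-k}\nu^2]$, so $z_a\le x^S_a\le4\nu^2$. For all other $S$, put $x^S_a=4\nu^2$. Subsets of regular sets are regular, so each $x^S_a$ is a nondecreasing function of $S$. Our weights are $w_a=\sqrt{x^S_a}$. For every $S$ they satisfy
\begin{equation}\label{eq:wbounds}
\max\big\{|(UV^T)_a|,\ 1/n\big\}\le w_a\le2\nu .
\end{equation}

\begin{lem}\label{lem:lines}
Let $S$ contain each position independently with probability $2p$. With probability at least $1-n^22^{-p/\nu}$, the set $S$ is regular and $x^S(S\cap L)\le2\tau$ for every line $L$.
\end{lem}

\subsection{Random sign analysis of the descent directions}

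Draw $S$ as in Lemma~\ref{lem:lines}, and let $\Omega$ be a uniformly random subset of $S$. Then $\Omega$ has the law prescribed by $\mathrm{MC}(M^*,p)$. Let $\mathcal A$ be the event that some member of
\[
\mathcal C_S=\Big\{\Delta\in\mathcal C:\ \sum_{a\in S}w_a|\Delta_a|>\frac p2\sum_aw_a|\Delta_a|\Big\}
\]
vanishes on $\Omega$. We bound $\Prob(\mathcal A)$ from below by conditioning on $\Omega$, and from above by conditioning on $S$.

\paragraph{Conditioning on $\Omega$}
Fix $\Omega$ for which $\mathcal F$ holds. Choose $\Delta\in\mathcal C$ vanishing on $\Omega$, scaled so that $\sum_a|\Delta_a|=1$. The positions outside $\Omega$ belong to $S$ independently with conditional probability $p/(1-p)\ge p$. Adding $a$ to $S$ cannot decrease $w_a$, so
$\E[\ind{a\in S}w_a\mid\Omega]\ge p\,\E[w_a\mid\Omega]$. By~\eqref{eq:wbounds}, the variable
\[
\Phi=\sum_a\big(\ind{a\in S}-p/2\big)w_a|\Delta_a|
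\]
thus has conditional mean at least $p/(2n)$, and it never exceeds $2\nu\le2p$. Hence $\Prob(\Phi>0\mid\Omega)\ge1/(4n)$. Since $\Phi>0$ means that $\Delta\in\mathcal C_S$, we get
\begin{equation}\label{eq:ghost}
\Prob(\mathcal F)\le4n\,\Prob(\mathcal A).
\end{equation}

\paragraph{Conditioning on $S$}
Fix $S$ with the two properties in Lemma~\ref{lem:lines}. This fixes $w$ and $\mathcal C_S$. By Lemma~\ref{lem:sign}, $\Prob(\mathcal A\mid S)$ is at most the probability that some $\Delta\in\mathcal C_S$ satisfies $\xi_a\Delta_a\ge0$ on $S$. Let $G=\sum_{a\in S}\xi_aw_aE_a$. For such a $\Delta$,
\begin{align*}
\frac p2\sum_aw_a|\Delta_a|<\ip{G}{\Delta}
&=\ip{\PT G}{\Delta}+\ip{G}{\PTp\Delta}\\
&\le\Big(\max_a\frac{|(\PT G)_a|}{w_a}+\op{G}\Big)\sum_aw_a|\Delta_a| .
\end{align*}
The last step uses $\nuc{\PTp\Delta}\le\sum_aw_a|\Delta_a|$, which follows from $\Delta\in\mathcal C$ and~\eqref{eq:wbounds}. So one of the two terms in parentheses exceeds $p/4$.

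We bound both by Lemma~\ref{lem:rad}. The scalar Rademacher sum $(\PT G)_a$ has variance $(K\Pi_Sx^S)_a$, which is at most $\tau w_a^2$ by~\eqref{eq:weights}. For $G$ itself, the matrices $\sum_{a\in S}w_a^2E_aE_a^T$ and $\sum_{a\in S}w_a^2E_a^TE_a$ are diagonal, with diagonal entries $x^S(S\cap L)\le2\tau$. Therefore
\[
\Prob(\mathcal A\mid S)\le2d_1d_2\,e^{-p^2/(32\tau)}+n\,e^{-p^2/(64\tau)}\le n^2e^{-p/(3072\nu)} .
\]
Adding the exceptional probability in Lemma~\ref{lem:lines} gives $\Prob(\mathcal A)\le2n^2e^{-p/(3072\nu)}$. Together with~\eqref{eq:ghost}, this proves Theorem~\ref{thm:nnm}.\qed

\appendix

\section{Proof of Lemmas in Section~\ref{sec:pgd}}\label{app:pgd}

\subsection{Proof of Lemma~\ref{lem:conc}}
By homogeneity, assume $N(Z)=\row{B}=1$. Each claim has the form $\op{\sum_kW_kA_k}\le\eps$, where the $W_k$ are independent entries of $W$. The coefficients are, in order:
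\begin{itemize}
\item $Z_{ij}(e_ie_j^T+e_je_i^T)$ for $i>j$, together with $Z_{ii}e_ie_i^T$;
\item $Z_{mj}B_{j\cdot}$ for $j\in[d]$;
\item $P^*e_je_j^TP^*$ for $j\in[d]$;
\item the scalar $1/d$ for $j\in[d]$.
\end{itemize}
In each case $\op{A_k}$, $\op{\sum_kA_kA_k^T}$ and $\op{\sum_kA_k^TA_k}$ are at most $\nu$. Also $\E W_k=0$, $|W_k|\le1/p$ and $\E W_k^2\le1/p$. Since $\eps\le1$, Lemma~\ref{lem:bern} bounds the failure probability by $2d\exp(-3\eps^2p/(8\nu))=2d^{-23}$.\qed

\subsection{Proof of Lemma~\ref{lem:pert}}
Put $B=A-X'$, $D=X-X'$ and $Q=I-P_{X'}$. Optimality of $X$ gives $\fro{B-D}\le\fro{B}$, that is, $\fro{D}^2\le2\ip{B}{D}$. Since $QD=QX$ and $DQ=XQ$, we have $QDQ=QDX^\dagger DQ$. Hence $\nuc{QDQ}\le\fro{D}^2/\sigma_r(X)$. Writing $B=BP_{X'}+P_{X'}BQ+QBQ$, we obtain
\[
\fro{D}^2\le4\fro{BP_{X'}}\fro{D}+\frac{2\op{B}}{\sigma_r(X)}\fro{D}^2 .
\]
The last coefficient is at most $1/2$, and the claim follows.\qed

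\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{Part (a)}
Let $\Gamma_Y=(I-P^*)P_Y=(I-P^*)(Y-M^*)Y^\dagger$. Since $\row{P^*}\le\sqrt\nu$ and $\op{Y^\dagger}\le2$,
\begin{equation}\label{eq:gamma}
\row{(I-P^*)(Y-M^*)}\le2\sqrt\nu\,\rho(Y),\qquad\row{\Gamma_Y}\le4\sqrt\nu\,\rho(Y).
\end{equation}
Now use $P_Y=P^*P_Y+\Gamma_Y$. These bounds hold for every near matrix. In particular, $\row{P_X}\le5\sqrt\nu$.

\paragraph{Two bounds for Hadamard products}
Let $A,B,F,H$ have $d$ rows and compatible widths, and let $\otimes$ denote the Kronecker product. Then
\begin{equation}\label{eq:tensor}
\begin{aligned}
\ip{W\circ(AB^T)}{FH^T}&=\sum_{i,j}W_{ij}\ip{A_{i\cdot}\otimes F_{i\cdot}}{B_{j\cdot}\otimes H_{j\cdot}}\\
&\le\op{W}\Big(\sum_i\op{A_{i\cdot}}^2\op{F_{i\cdot}}^2\Big)^{1/2}\Big(\sum_j\op{B_{j\cdot}}^2\op{H_{j\cdot}}^2\Big)^{1/2}.
\end{aligned}
\end{equation}
Maximizing over unit vectors $F,H$, or over matrices with $\fro{F}=1$, gives respectively
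\begin{align}
\op{W\circ(AB^T)}&\le\op{W}\,\row{A}\row{B},\label{eq:had1}\\
\fro{(W\circ(AB^T))H}&\le\op{W}\,\row{A}\fro{B}\row{H}.\label{eq:had2}
\end{align}

\paragraph{Part (b)}
Let $Z=X-M^*$. Then $Z=P^*\cdot Z+(I-P^*)Z\cdot P_X$ is a sum of two products $AB^T$. By~\eqref{eq:gamma}, the two values of $\row{A}\row{B}$ are at most $\nu\rho(X)$ and $10\nu\rho(X)$. Cauchy--Schwarz gives $\ent{Z}\le11\nu\rho(X)$, so $N(Z)\le11\rho(X)$. The second claim follows from~\eqref{eq:had1} and $\nu\op{W}\le\eps h$.

\paragraph{Part (c)}
Let $D=X-X'$ and $B=(I-P_X)D$. Then $D=P_XD+BP_{X'}$ and $\fro{B}\le\fro{D}$. By~\eqref{eq:had2} and part~(a),
\begin{equation}\label{eq:c1}
\fro{(W\circ(P_XD))P_Y}\le5\eps h\,(1+4\rho(Y))\fro{D}.
\end{equation}
Row $m$ of $(W\circ(BP_{X'}))P_Y$ equals $B_{m\cdot}P_{X'}\Lambda_mP_Y$, so
\begin{equation}\label{eq:c2}
\fro{(W\circ(BP_{X'}))P_Y}\le\fro{D}\max_m\op{P_{X'}\Lambda_mP_Y}.
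\end{equation}
The entries of $W$ are at most $1$, so $|\Lambda_m|\preceq2I-\Lambda_m$. Thus~\eqref{eq:event} and~\eqref{eq:gamma} give
\[
\big\||\Lambda_m|^{1/2}P^*\big\|^2\le3,\qquad
\big\||\Lambda_m|^{1/2}\Gamma_Y\big\|^2\le3d\,\row{\Gamma_Y}^2\le48h^2\rho(Y)^2,
\]
and likewise for $\Gamma_{X'}$. Expand
$P_{X'}\Lambda_mP_Y=(P^*P_{X'}+\Gamma_{X'})^T\Lambda_m(P^*P_Y+\Gamma_Y)$.
Bound the first of the four terms by~\eqref{eq:event}, and the other three by
$\op{F^T\Lambda_mH}\le\big\||\Lambda_m|^{1/2}F\big\|\,\big\||\Lambda_m|^{1/2}H\big\|$. This yields
\[
\op{P_{X'}\Lambda_mP_Y}\le\eps+12h\rho(X')+12h\rho(Y)+48h^2\rho(X')\rho(Y)\le\eps+12h\rho(X')+60h\rho(Y).
\]
Adding~\eqref{eq:c1} and~\eqref{eq:c2}, and using $\eps\le1\le h$, proves the claim.\qed

\section{Proof of Lemmas in Section~\ref{sec:nnm}}\label{app:nnm}

\subsection{Proof of Lemma~\ref{lem:sign}}
On the left side, a fair coin at each $a\in S$ chooses between no constraint and $\Delta_a=0$. On the right side, it chooses between $\Delta_a\ge0$ and $\Delta_a\le0$. Switch from the first rule to the second, one position at a time. When switching at $a$, condition on all other coins, and let $\mathcal D'$ consist of the members of $\mathcal D$ that satisfy their constraints.

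If $\mathcal D'$ is empty, both rules leave a solution with probability $0$. If some member of $\mathcal D'$ vanishes at $a$, both do so with probability $1$. Otherwise the first rule does so with probability $1/2$, and the second with probability at least $1/2$. So no switch decreases the probability that a solution exists.\qed

\subsection{Proof of Lemma~\ref{lem:lines}}

\paragraph{The kernel}
Let $L$ be row $i$, and let $b=(j,l)$. Row $i$ of $\PT E_b$ is the sum of the orthogonal vectors $(UU^T)_{ij}\,e_l^T(I-VV^T)$ and $\ind{i=j}\,e_l^TVV^T$. Hence
\[
\sum_{a\in L}K_{ab}\le(UU^T)_{ij}^2+\nu\ind{i=j}.
\]
The right side sums to at most $2\nu$ over $j$, and also over $i$. The same argument applies to columns. So there are deterministic numbers $c_{LL'}\ge0$, indexed by pairs of lines, such that
\begin{equation}\label{eq:kernel}
\sum_{L'}c_{LL'}\le2\nu,\qquad(Ky)(L)\le\sum_{L'}c_{LL'}\,y(L')\quad\text{for all arrays }y\ge0 .
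\end{equation}
Summing over $i$ gives $\fro{\PT E_b}^2=\sum_aK_{ab}\le2\nu$. By Cauchy--Schwarz, $K_{ab}=\ip{\PT E_a}{\PT E_b}^2\le4\nu^2$.

\paragraph{Regularity}
The sum $\sum_bK_{ab}\ind{b\in S}$ has independent terms in $[0,4\nu^2]$ and mean at most $4p\nu=\tau/12$. By Lemma~\ref{lem:chern}, $S$ fails to be regular with probability at most $d_1d_22^{-6p/\nu}$.

\paragraph{Removing one position}
Put $Y_L(S)=\ind{S\text{ regular}}\,x^S(S\cap L)$. Let $S$ be regular, let $b\in S$, and let $S'=S\setminus\{b\}$. The array $y=\Pi_Sx^S-\Pi_{S'}x^{S'}$ is nonnegative. By~\eqref{eq:weights} we have $x^S-x^{S'}=\tau^{-1}Ky$, so
\[
y=x^{S'}_bE_b+\tau^{-1}\Pi_SKy .
\]
Sum all entries, and use regularity and the symmetry of $K$. This gives $\sum_ay_a\le x^{S'}_b+\frac12\sum_ay_a$, so $\sum_ay_a\le2x^{S'}_b\le8\nu^2$. As $y_b=x^S_b$, we conclude that
\begin{equation}\label{eq:remove}
x^S_b\le2x^{S'}_b,\qquad Y_L(S)\le Y_L(S')+8\nu^2 .
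\end{equation}

\paragraph{Moments}
Let $k=\lceil p/\nu\rceil$ and $R=\max_L(\E Y_L^k)^{1/k}$. Since $p\le1/4$, every function $g\ge0$ satisfies
\[
\E\big[\ind{b\in S}\,g(S\setminus\{b\})\big]=\frac{2p}{1-2p}\,\E\big[\ind{b\notin S}\,g(S)\big]\le4p\,\E g(S).
\]
Write $Y_L^k=\sum_{b\in L}\ind{b\in S,\ S\text{ regular}}\,x^S_b\,Y_L^{k-1}$. Apply~\eqref{eq:remove} to each term, note that $S\setminus\{b\}$ is regular whenever $S$ is, and then use the last display. We get
\[
\E Y_L^k\le8p\,\E\Big[\ind{S\text{ regular}}\,x^S(L)\,(Y_L+8\nu^2)^{k-1}\Big].
\]
By~\eqref{eq:weights} and~\eqref{eq:kernel},
\[
\ind{S\text{ regular}}\,x^S(L)\le2\nu+\tau^{-1}\sum_{L'}c_{LL'}Y_{L'} .
\]
The inequalities of H\"older and Minkowski therefore give
\[
R^k\le8p\Big(2\nu+\frac{2\nu R}{\tau}\Big)(R+8\nu^2)^{k-1}=\frac{\tau+R}{3}\,(R+8\nu^2)^{k-1}.
\]
We have $8\nu^2(k-1)\le\tau/6$. If $R>\tau$, the right side would be at most $\frac23e^{1/6}R^k<R^k$, which is impossible. Thus $R\le\tau$, and Markov's inequality gives $\Prob(Y_L>2\tau)\le2^{-k}\le2^{-p/\nu}$. A union bound finishes the proof, since $d_1d_2+n\le n^2$.\qed

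\section{Auxiliary lemmas}\label{app:aux}

The following standard bounds are quoted without proof.

\begin{lem}[Chernoff]\label{lem:chern}
Let $X$ be a finite sum of independent variables with values in $[0,B]$. If $u\ge6\,\E X$, then $\Prob(X\ge u)\le2^{-u/B}$.
\end{lem}

\begin{lem}[Rademacher series {\cite[Theorem 1.5]{Tropp}}]\label{lem:rad}
Let $A_k$ be finitely many fixed $n_1\times n_2$ matrices such that $\op{\sum_kA_kA_k^T}$ and $\op{\sum_kA_k^TA_k}$ are at most $v$. For independent uniform signs $\xi_k$ and $u\ge0$,
\[
\Prob\Big(\Big\|\sum_k\xi_kA_k\Big\|\ge u\Big)\le(n_1+n_2)\,e^{-u^2/(2v)} .
\]
\end{lem}

\begin{lem}[Matrix Bernstein {\cite[Theorem 1.6]{Tropp}}]\label{lem:bern}
Let $X_k$ be finitely many independent centered $n_1\times n_2$ random matrices with $\op{X_k}\le B$. Suppose that $\op{\sum_k\E X_kX_k^T}$ and $\op{\sum_k\E X_k^TX_k}$ are at most $v$. For $u\ge0$,
\[
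\Prob\Big(\Big\|\sum_kX_k\Big\|\ge u\Big)\le(n_1+n_2)\exp\Big(-\frac{u^2/2}{v+Bu/3}\Big).
\]
\end{lem}

\end{document}
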